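\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{Limit Theory for Regression-kink Cutoff Contours:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit theory of \citet{ew} for regression kinks whose location is an unknown function of a covariate. Once the sample is sorted by the running variable, the score is built from finitely many partial-sum sequences, and Doob's inequality controls it. The result is one linear expansion in mean. It delivers both the pointwise normality of the local estimator and the root-$n$ expansion of the slope estimator, without entropy bounds and without uniform convergence of the estimated contour. The argument also corrects the bias term and the normalization of the influence function, which fail as originally printed.
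\end{abstract}

\section{Introduction}
The point at which an economic relationship changes slope need not be the same for all agents. \citet{ew}, henceforth EW, study the leading case of firms whose export cutoff moves with their fixed costs. They estimate the cutoff contour by kernel-weighted least squares and then re-estimate the slopes on the pooled sample. Their main results are a normal limit with an explicit bias for the first step (their Theorem 3) and a root-$n$ linear expansion for the second (their Theorem 4).

Two features make these results hard to prove. The score jumps whenever the candidate cutoff passes an observation, so it has no Taylor expansion. In addition, the second step evaluates the estimated contour at $n$ random points.

We handle both with a single estimate. If $\rho_n$ denotes the usual kernel rate, the local estimator differs from a linear statistic by $O(\rho_n^{3/2})$ in mean. Pointwise normality is then the central limit theorem for that statistic. Because a bound in mean can be summed over observations, the root-$n$ result follows as well.

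We prove all four theorems of EW for their estimators and their bandwidth ranges. The last two cannot be proved word for word, because their printed formulas contain errors. We state corrected versions and show that corrections are unavoidable.

The paper proceeds as follows. Section \ref{sec:lit} reviews earlier work. Section \ref{sec:est} defines the estimators and describes the argument, and Section \ref{sec:con} concludes. Appendix \ref{app:det} contains the formal statements, and Appendix \ref{app:pf} the complete proofs.

\section{Related Literature and Contribution}\label{sec:lit}
\subsection{Kinks with Constant and Varying Thresholds}
Least squares with a constant unknown kink is studied by \citet{feder}, \citet{chantsay}, and \citet{hansen}. \citet{hahn} treat broken planes by appeal to empirical-process results. \citet{leewang} let the location of a jump vary nonparametrically, and \citet{kong} obtain uniform linear expansions for local polynomial M-regression.

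For a nonparametric kink contour, the only proof we know is that of EW. It obtains consistency from a uniform law of large numbers in \citet{vw}. It then splits the first-order condition into four terms, and the bias term into four more. The root-$n$ result rests on a uniform rate for the contour and a further sequence of decompositions.

\subsection{Simplifying the Proof}
Our contribution is to replace these steps with one expansion, whose only maximal inequality is Doob's. The same inequality justifies evaluating the score at the estimator, a step for which EW use a variance bound at a fixed parameter.

The individual tools are classical. Linearizing the expected score and bounding the fluctuation around it goes back to \citet{bahadur} and \citet{huber}. The two-branch structure of the least squares problem, including minima at data points, appears in \citet{hudson}. Lemma \ref{lem:sort} is a standard symmetrization bound for weighted empirical distribution functions \citep[cf.][]{mz}, and summing it over dyadic scales is the familiar peeling device. Our last step is the projection of \citet{hoeffding}, which \citet{pss} apply to leave-one-out kernel averages.

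\section{Nonparametric Regression-kink Estimation}\label{sec:est}
\subsection{Overview of the Estimators}
The observations $W_i=(\pi_i,g_i,m_i,x_i')'$ are i.i.d.\ and satisfy
\[
\pi_i=\beta_0'z_i(\gamma_0(m_i))+u_i,\qquad
z_i(\gamma)=\big((g_i-\gamma)_-,\,(g_i-\gamma)_+,\,x_i'\big)',
\]
where $(a)_-=\min\{a,0\}$, $(a)_+=\max\{a,0\}$, and $\beta_0=(\beta_{G0},\beta_{X0},\beta_{C0}')'$. The parameter $\theta=(\beta',\gamma)'$ lies in a compact set $\Theta=\mathcal B\times\Gamma$, and $\theta_0(m)=(\beta_0',\gamma_0(m))'$. Put $\mu_i(\theta)=\beta'z_i(\gamma)$, $e_i(\theta)=\pi_i-\mu_i(\theta)$, and
\[
D_i(\theta)=\big(z_i(\gamma)',\,d_i(\theta)\big)',\qquad
d_i(\theta)=-\beta_G1[g_i<\gamma]-\beta_X1[g_i\ge\gamma].
\]

Let $m_i$ have density $f_m$ and support $\M$. At $m\in\mathrm{int}(\M)$, the weights, criterion, and score are
\[
k_i(m)=\frac{K((m_i-m)/b_n)}{b_nf_m(m)},\quad
S_n(\theta)=\frac1n\sum_{i=1}^nk_i(m)e_i(\theta)^2,\quad
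\Psi_n(\theta)=\frac1n\sum_{i=1}^nk_i(m)D_i(\theta)e_i(\theta).
\]
As in the proofs of EW, the local estimator $\hat\theta(m)=(\hat\beta(m)',\hat\gamma(m))'$ is a (measurable) minimizer of $S_n$ over $\Theta$. The normalization by $f_m(m)$ does not affect it.

For the second step, fix a nondegenerate compact interval $\M_0\subset\mathrm{int}(\M)$, such as the central 98\% range used by EW, and write $1_i=1[m_i\in\M_0]$. Let $\hat\gamma_{-i}$ be computed without observation $i$, and let $\hat z_i=z_i(\hat\gamma_{-i}(m_i))$. The slope estimator is
\[
\hat\beta^*=\Big(\sum_{i=1}^n1_i\hat z_i\hat z_i'\Big)^{-1}\sum_{i=1}^n1_i\hat z_i\pi_i .
\]

\subsection{Summary of the Argument}
On each side of the kink, an observation's score is a polynomial in $\theta$. The only irregular part of $\Psi_n$ therefore consists of sums of the form $\sum_i\xi_i1[g_i<\gamma]$. After sorting by $g_i$, these are partial sums.

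Doob's inequality bounds these sums over the whole line, which gives consistency and the rate at once. Applied to the observations near the true kink, it shows that the noise in the score barely changes between $\theta_0(m)$ and $\hat\theta(m)$, which gives the linear expansion. The bias comes from an exact identity for the hinge function. Finally, inserting the expansion into the second step leaves a single U-statistic.

\section{Conclusions}\label{sec:con}
The limit theory for kink contours reduces to a maximal inequality for partial sums and a bound in mean at one point at a time. The rates and the pointwise variance found by EW are confirmed. Bias corrections and standard errors for the slopes should be based on the formulas in Theorems \ref{thm:normal} and \ref{thm:rootn} below.

\begin{thebibliography}{99}
\bibitem[Bahadur(1966)]{bahadur} Bahadur, R.~R. (1966). A note on quantiles in large samples. \emph{Annals of Mathematical Statistics}, 37:577--580.
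\bibitem[Chan and Tsay(1998)]{chantsay} Chan, K.~S. and Tsay, R.~S. (1998). Limiting properties of the least squares estimator of a continuous threshold autoregressive model. \emph{Biometrika}, 85:413--426.
\bibitem[Egger and Wang(2025)]{ew} Egger, P.~H. and Wang, Y. (2025). Estimating export-productivity cutoff contours with profit data: A novel threshold estimation approach. arXiv:2502.03406, revised version (theorems in Appendix A).
\bibitem[Feder(1975)]{feder} Feder, P.~I. (1975). On asymptotic distribution theory in segmented regression problems: Identified case. \emph{Annals of Statistics}, 3:49--83.
\bibitem[Hahn et~al.(2025)]{hahn} Hahn, G., Banerjee, M., and Sen, B. (2025). Parameter estimation and inference in a continuous piecewise linear regression model. arXiv:2503.06303.
\bibitem[Hansen(2017)]{hansen} Hansen, B.~E. (2017). Regression kink with an unknown threshold. \emph{Journal of Business \& Economic Statistics}, 35:228--240.
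\bibitem[Hoeffding(1948)]{hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325.
\bibitem[Huber(1967)]{huber} Huber, P.~J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium}, 1:221--233.
\bibitem[Hudson(1966)]{hudson} Hudson, D.~J. (1966). Fitting segmented curves whose join points have to be estimated. \emph{Journal of the American Statistical Association}, 61:1097--1129.
\bibitem[Kong et~al.(2010)]{kong} Kong, E., Linton, O., and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. \emph{Econometric Theory}, 26:1529--1564.
\bibitem[Lee and Wang(2021)]{leewang} Lee, Y. and Wang, Y. (2021). Threshold regression with nonparametric sample splitting. arXiv:1905.13140.
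\bibitem[Marcus and Zinn(1984)]{mz} Marcus, M.~B. and Zinn, J. (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d.\ case. \emph{Annals of Probability}, 12:335--360.
\bibitem[Powell et~al.(1989)]{pss} Powell, J.~L., Stock, J.~H., and Stoker, T.~M. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica}, 57:1403--1430.
\bibitem[van~der Vaart and Wellner(1996)]{vw} van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix
\section{Details of the Asymptotic Properties}\label{app:det}
Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\E_t=\E[\,\cdot\,|m_i=t]$. Conditional second moments are finite throughout. Let $\kappa=\beta_{X0}-\beta_{G0}$, $\iota=(0,\dots,0,1)'$, $Z_i=1+|g_i|+|x_i|$, and
\[
L(\theta,t)=\E_t[e_i(\theta)^2],\qquad Q(\theta,t)=\E_t[D_i(\theta)D_i(\theta)'],\qquad Q(m)=Q(\theta_0(m),m).
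\]

\begin{assumption}[Identification]\label{ass:id}\leavevmode
\begin{enumerate}
\item $\E[u_i|x_i,g_i,m_i]=0$.
\item $\kappa\ne0$. For each $m\in\M$, $\E_m[z_i(\gamma_0(m))z_i(\gamma_0(m))']$ is positive definite. Given $m_i=m$, no linear combination of $x_i$ is almost surely equal to a piecewise linear function of $g_i$ with a kink or jump at $\gamma_0(m)$.
\item $\theta_0(m)$ is interior to $\Theta$ for each $m\in\M$, and $g_i$ has a bounded conditional density $f_{g|m}(s|t)$.
\end{enumerate}
\end{assumption}

EW use $\kappa\neq0$ and interiority in their proofs. Their rank condition asks that $\E_m[1[g_i\in I]z_i(\gamma)z_i(\gamma)']$ be positive definite for every set $I$ of positive probability. Taken literally this is impossible, since one hinge vanishes when $I$ lies on one side of $\gamma$. If that hinge is deleted and $x_i$ contains an intercept, as in their application, their conditions imply our rank conditions. Indeed, a piecewise linear relation $c'x_i=\phi(g_i)$ is linear on a short interval to the right of $\gamma_0(m)$, which forces $c'x_i$, and hence $\phi$, to be constant.

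\begin{theorem}\label{thm:id}
Under Assumption \ref{ass:id}, for each $m\in\M$, $\theta_0(m)$ uniquely minimizes $L(\cdot,m)$ and $Q(m)$ is positive definite.
\end{theorem}

\begin{assumption}[Asymptotics]\label{ass:a}\leavevmode
\begin{enumerate}
\item $\sup_t\E_t[\pi_i^4+Z_i^4]<\infty$.
\item $K$ is a bounded symmetric probability density with $\sigma_K^2=\int v^2K(v)\,dv<\infty$.
\item $b_n\to0$ and $nb_n\to\infty$.
\item On $\M$, $f_m$ is positive, bounded, and $C^1$. On $\Theta\times\M$, $L$ is continuous and $Q$ is $C^1$. On $\Gamma\times\M$, $f_{g|m}(s|t)$ and $\E[x_i|g_i=s,m_i=t]$ are bounded and continuous. Also, $\E[u_i^2|g_i,m_i]$ is bounded.
\item $\gamma_0:\mathbb R\to\Gamma$ is $C^2$ with bounded derivatives.
\item (For Theorem \ref{thm:normal} only.) $\E_t[u_i^2D_i(\theta_0(m))D_i(\theta_0(m))']$ is continuous at $t=m$, and $u_i^2Z_i^2$ is uniformly integrable under the laws given $m_i=t$.
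\end{enumerate}
\end{assumption}

Parts 1, 3, and 5 are those of EW. Part 2 drops their smoothness of $K$ and records the finite second moment that appears in their bias. Part 4 follows from their Assumption 2.4 in the form in which they use it.\footnote{Their Lemma 1 expands $L$ in $t$, so we read their requirement that $L$ be $C^2$ with bounded derivatives as joint in $(\theta,t)$. As $L$ is quadratic in $\beta$, the same then holds for $M(\gamma,t)=\E_t[z_i(\gamma)z_i(\gamma)']$. The entries of $Q$ are polynomials in $\beta$, $M$, $\partial_\gamma M$, and $\E_t1[g_i<\gamma]$, while $\E[x_i|g_i=\gamma,m_i=t]f_{g|m}(\gamma|t)$ is a block of $\partial_\gamma^2M$. The proof of their Theorem 3 also counts bounded derivatives of $\E[u_i^2|g_i,m_i]$ as part of Assumption 2.4.} Part 6 spells out the hypotheses of the kernel central limit theorem, which they invoke without stating them.

The next theorem strengthens the consistency result of EW and drives the remaining two. Let $\rho_n=(nb_n)^{-1/2}+b_n^2$.

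\begin{theorem}\label{thm:exp}
Under Assumptions \ref{ass:id} and \ref{ass:a}, there is a constant $C$ such that, for all large $n$ and all $m\in\M_0$,
\[
\|\hat\theta(m)-\theta_0(m)\|_2\le C\rho_n,\qquad
\E\big|\hat\theta(m)-\theta_0(m)-Q(m)^{-1}\Psi_n(\theta_0(m))\big|\le C\rho_n^{3/2}.
\]
\end{theorem}

To state the limit distribution, let $\dot Q(m)=\partial_tQ(\theta_0(m),t)|_{t=m}$. The average of the two one-sided limits of $\E[D_i(\theta_0(m))|g_i=s,m_i=m]$ at $s=\gamma_0(m)$ is
\[
\bar D(m)=\big(0,\ 0,\ \E[x_i'|g_i=\gamma_0(m),m_i=m],\ -(\beta_{G0}+\beta_{X0})/2\big)'.
\]
With superscripts denoting derivatives, define
\begin{align*}
V(m)&=\frac{\int K(v)^2dv}{f_m(m)}\,\E_m[u_i^2D_i(\theta_0(m))D_i(\theta_0(m))'],\\
B(m)&=\sigma_K^2\Big\{\Big(\frac{\gamma_0^{(2)}(m)}2+\gamma_0^{(1)}(m)\frac{f_m^{(1)}(m)}{f_m(m)}\Big)Q(m)\iota+\gamma_0^{(1)}(m)\dot Q(m)\iota\\
&\qquad\qquad+\frac\kappa2\,\gamma_0^{(1)}(m)^2f_{g|m}(\gamma_0(m)|m)\,\bar D(m)\Big\}.
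\end{align*}

\begin{theorem}\label{thm:normal}
Under Assumptions \ref{ass:id} and \ref{ass:a}, for each $m\in\mathrm{int}(\M)$,
\[
\sqrt{nb_n}\,\big\{\hat\theta(m)-\theta_0(m)-b_n^2Q(m)^{-1}B(m)+o_p(b_n^2)\big\}\overset d\to\mathcal N\big(0,\,Q(m)^{-1}V(m)Q(m)^{-1}\big).
\]
The term $o_p(b_n^2)$ can be omitted if $nb_n^5=O(1)$.
\end{theorem}

This statement departs from that of EW in two respects. To see that both are necessary, take independent $g_i\sim U[-2,2]$, $m_i\sim U[-1,1]$, and $u_i\sim\mathcal N(0,1)$. Let $x_i=1$ and $\beta_0=(-1,1,0)'$, so that $\pi_i=|g_i-\gamma_0(m_i)|+u_i$. Use the Gaussian kernel, $\Gamma=[-3/2,3/2]$, and $m=0$.

First, the bias in EW has $\beta_{X0}+\beta_{G0}$ in place of $\kappa$, and it lacks the $\dot Q$ term, the divisor $f_m(m)$, and the vector $\iota$. If $\gamma_0(t)=t$ on $\M$, their expression is zero. However, the score for the intercept has conditional mean $\E_t[\pi_i-|g_i|]=t^2/4$, and $B(0)=(0,0,1/4,0)'$. Their centering therefore fails for $b_n=n^{-1/5}$.

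Second, EW omit the term $o_p(b_n^2)$ for all bandwidths. If $\gamma_0(t)=|t|^{5/2}$ on $\M$, both bias formulas give zero. For $b_n=n^{-1/7}$, however, Theorem \ref{thm:exp} and \eqref{eq:phi} below give $\hat\gamma(0)=b_n^{5/2}\int|v|^{5/2}K(v)\,dv+O_p(b_n^3)$. Since $\sqrt{nb_n}=b_n^{-3}$, the normalized error diverges.

For the slope estimator, write $z_j=z_j(\gamma_0(m_j))$ and $A=\E[1_jz_jz_j']$, and define
\[
G(m)=\E_m\big[z_i(\gamma_0(m))d_i(\theta_0(m))\big]\iota'Q(m)^{-1},\qquad
\delta_j=G(m_j)D_j(\theta_0(m_j)).
\]

\begin{theorem}\label{thm:rootn}
Let Assumptions \ref{ass:id} and \ref{ass:a} hold, with $nb_n^3\to\infty$ and $nb_n^4\to0$. Then
\[
\sqrt n(\hat\beta^*-\beta_0)=A^{-1}\frac1{\sqrt n}\sum_{j=1}^n\psi_j+o_p(1),\qquad \psi_j=1_j(z_j-\delta_j)u_j .
\]
\end{theorem}

The bandwidth condition covers the range in EW, namely $b_n$ of order $n^{-\lambda}$ with $\lambda\in(1/4,1/3)$, and $\psi_j$ is the same as theirs. Their statement omits $A^{-1}$, although it is present in their proof. The factor is needed: doubling $x_i$ halves the estimation error in $\beta_C$ but doubles the corresponding entries of $\psi_j$.

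\section{Proofs}\label{app:pf}
\begin{proof}[Proof of Theorem \ref{thm:id}]
By Assumption \ref{ass:id}.1, $L(\theta,m)-L(\theta_0(m),m)=\E_m[\{\mu_i(\theta)-\mu_i(\theta_0(m))\}^2]$. Suppose this is zero. If $\gamma\ne\gamma_0(m)$, then $x_i'(\beta_C-\beta_{C0})$ equals a piecewise linear function of $g_i$ whose slope changes by $\kappa$ at $\gamma_0(m)$, contrary to Assumption \ref{ass:id}.2. Hence $\gamma=\gamma_0(m)$, and the rank condition gives $\beta=\beta_0$.

Similarly, suppose $h'D_i(\theta_0(m))=0$ almost surely given $m_i=m$. The hinges are continuous in $g_i$, whereas $d_i(\theta_0(m))$ jumps by $-\kappa$. So the last entry of $h$ is zero, and the rank condition gives $h=0$.
\end{proof}

\paragraph{Notation.} Fix $m\in\M_0$. Abbreviate $b=b_n$, $\rho=\rho_n$, $k_i=k_i(m)$, $\theta_m=\theta_0(m)$, $\gamma_m=\gamma_0(m)$, $Q=Q(m)$, and $D_i=D_i(\theta_m)$. Put $S=\E S_n$ and $\Psi=\E\Psi_n$. Let $\theta=\theta_m+h$ range over a fixed ball containing $\Theta$.

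The positive constants $c,C$ and all $O(\cdot)$ terms are uniform in $m\in\M_0$ and in large $n$. By continuity and compactness, $f_m(m)$, the eigenvalues of $Q$, and the distance from $\theta_m$ to the boundary of $\Theta$ are all at least $c$.

Let $J_i(r)=1[|g_i-\gamma_m|\le r]$. The definitions, the bounded density of $g_i$, and the Cauchy--Schwarz inequality give
\begin{gather}
\mu_i(\theta)-\mu_i(\theta_m)=\int_0^1h'D_i(\theta_m+\tau h)\,d\tau,\label{eq:line}\\
|D_i(\theta)|\le CZ_i,\qquad |D_i(\theta)-D_i|\le C\{|h|+J_i(|h|)\},\label{eq:D}\\
\E_tJ_i(r)\le Cr,\qquad \E_t[(Z_i+|u_i|)J_i(r)]\le Cr^{1/2},\label{eq:J}\\
k_i\le C/b,\qquad \E[k_i|m_i-m|^j]\le Cb^j\quad(j=0,1,2).\label{eq:k}
\end{gather}
Also, $e_i(\theta_m)=u_i+a_i$, where $a_i=\mu_i(\theta_0(m_i))-\mu_i(\theta_m)$ satisfies $|a_i|\le C\min\{1,|m_i-m|\}$.

Finally, put $w(t)=f_m(t)/f_m(m)$ and $F(t)=w(t)Q(\theta_m,t)$, both zero outside $\M$. Since $F$ is bounded, and is $C^1$ near $\M_0$,
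\begin{equation}\label{eq:F}
|F(t)-Q|\le C|t-m|\quad\text{for all }t,\qquad\text{and so}\qquad \E[k_iD_iD_i']=Q+O(b).
\end{equation}

\begin{lemma}\label{lem:sort}
If the pairs $(\xi_i,g_i)$ are i.i.d.\ and $\xi_i$ is a square-integrable vector, then
\[
\Big\|\sup_{s\le\infty}\Big|\frac1n\sum_{i=1}^n\big(\xi_i1[g_i<s]-\E[\xi_i1[g_i<s]]\big)\Big|\Big\|_2\le\frac{4\|\xi_1\|_2}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, replacing the expectations with an independent copy of the sample can only increase the left side. The resulting differences are symmetric, so they may be multiplied by independent random signs $\varepsilon_i$. The left side is thus at most $2n^{-1}\|\sup_s|\sum_i\varepsilon_i\xi_i1[g_i<s]|\|_2$.

Condition on the data and sort them by $g_i$. The sums become partial sums $M_j$ of independent centered vectors. Doob's inequality gives $\E_\varepsilon\max_j|M_j|^2\le4\E_\varepsilon|M_n|^2=4\sum_i|\xi_i|^2$. Now take expectations.
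\end{proof}

\begin{lemma}\label{lem:bias}
Under Assumptions \ref{ass:id} and \ref{ass:a}, $|\Psi(\theta_m)|\le Cb^2$ and $b^{-2}\Psi(\theta_m)\to B(m)$.
\end{lemma}
\begin{proof}
Let $\Delta(t)=\gamma_0(t)-\gamma_m$, and let $I(t)\subset\Gamma$ be the interval between $\gamma_m$ and $\gamma_0(t)$. Since $\beta_0'z_i(\gamma)=\beta_{G0}(g_i-\gamma)+\kappa(g_i-\gamma)_++x_i'\beta_{C0}$, for $m_i=t$ and $g_i\neq\gamma_m$ we have the exact identity
\[
a_i=\Delta(t)\,d_i(\theta_m)+\kappa\,|g_i-\gamma_0(t)|\,1[g_i\in I(t)].
\]
Hence $\Psi(\theta_m)=\E[k_iD_ia_i]=\int K(v)\varphi(m+bv)\,dv$, where
\begin{equation}\label{eq:phi}
\varphi(t)=\Delta(t)F(t)\iota+\kappa w(t)\int_{I(t)}|s-\gamma_0(t)|\,\E[D_i|g_i=s,m_i=t]\,f_{g|m}(s|t)\,ds.
\end{equation}
Put $R(y)=\{\varphi(m+y)+\varphi(m-y)\}/(2y^2)$. By the symmetry of $K$, $\Psi(\theta_m)=b^2\int v^2K(v)R(bv)\,dv$. By \eqref{eq:F} and $\int_{I(t)}|s-\gamma_0(t)|\,ds=\Delta(t)^2/2$, we have $\varphi(m+y)=y\gamma_0^{(1)}(m)Q\iota+O(y^2)$ for all $y$. Thus $|R|\le C$, which is the first claim.

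As $y\to0$, the first term in \eqref{eq:phi} contributes $\frac12\gamma_0^{(2)}(m)Q\iota+\gamma_0^{(1)}(m)F^{(1)}(m)\iota$ to the limit of $R(y)$, where $F^{(1)}(m)=Qf_m^{(1)}(m)/f_m(m)+\dot Q(m)$. The second contributes $\frac\kappa2\gamma_0^{(1)}(m)^2f_{g|m}(\gamma_m|m)\bar D(m)$. Indeed, if $\gamma_0^{(1)}(m)\ne0$, then $I(m+y)$ and $I(m-y)$ lie on opposite sides of $\gamma_m$ for small $y$, and otherwise the term is $o(y^2)$. So $R(y)\to B(m)/\sigma_K^2$, and dominated convergence gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
\emph{Step 1: the noise in the score.} Let $D_i^-(\theta),e_i^-(\theta)$ be the polynomials in $\theta$ that give $D_i(\theta),e_i(\theta)$ when $g_i<\gamma$, and let $D_i^+(\theta),e_i^+(\theta)$ be those for $g_i\ge\gamma$. With $p_i=D_i^+e_i^+$ and $q_i=D_i^-e_i^--D_i^+e_i^+$,
\[
D_i(\theta)e_i(\theta)=p_i(\theta)+q_i(\theta)1[g_i<\gamma].
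\]
Let $N(\theta,s)$ be the sample average of $k_i\{p_i(\theta)+q_i(\theta)1[g_i<s]\}$ minus its mean. Then $\nu(\theta):=\Psi_n(\theta)-\Psi(\theta)=N(\theta,\gamma)$.

The coefficients of $p_i$ and $q_i$ are bounded by $C(Z_i^2+\pi_i^2)$. After multiplication by $k_i$, they have second moments at most $C/b$, by \eqref{eq:k}. Apply Lemma \ref{lem:sort} to each of them. The coefficients of the polynomial $N(\cdot,s)$ are then bounded, for all $s$ at once, by a random variable $T$ with $\|T\|_2\le C\rho$. Consequently
\[
|\nu(\theta)|\le CT,\qquad |\nu(\theta)-\nu(\theta_m)|\le CT|h|+U(|h|),
\]
where $U(r)=\sup_{|s-\gamma_m|\le r}|N(\theta_m,s)-N(\theta_m,\gamma_m)|$.

Only observations with $J_i(r)=1$ enter $U(r)$. For these, when $r\le1$ and $\theta=\theta_m$, we have $|D_i^--D_i^+|\le C$, $|e_i^--e_i^+|\le Cr$, and $|e_i^\pm|\le|u_i|+C$. Hence $|q_i(\theta_m)|\le C(1+|u_i|+rZ_i)$. The bound on $\E[u_i^2|g_i,m_i]$ now gives $\E|k_iq_i(\theta_m)J_i(r)|^2\le Cr/b$, and Lemma \ref{lem:sort} gives $\|U(r)\|_2\le C\rho r^{1/2}$. The same holds for $r>1$, because $U\le CT$.

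Put $r_j=2^j\rho$ and $T_*=T+\sum_{j\ge0}U(r_j)/r_j$. Summing a geometric series gives $\|T_*\|_2\le C\rho^{1/2}$. The smallest $r_j\ge|h|$ is at most $2(\rho+|h|)$, and $U(|h|)\le U(r_j)\le r_jT_*$. Therefore\footnote{This is the only step that uses the bound on $\E[u_i^2|g_i,m_i]$. Fourth moments alone give $\|U(r)\|_2\le C\rho r^{1/4}$ and a final remainder $O(\rho^{5/4})$, which is enough for Theorem \ref{thm:normal}.}
\begin{equation}\label{eq:noise}
|\nu(\theta)-\nu(\theta_m)|\le C(\rho+|h|)T_*\quad\text{for all }\theta.
\end{equation}

\emph{Step 2: the mean of the score.} We have
\[
D_i(\theta)e_i(\theta)-D_ie_i(\theta_m)+D_iD_i'h
=\{D_i(\theta)-D_i\}e_i(\theta)-D_i\{\mu_i(\theta)-\mu_i(\theta_m)-D_i'h\}.
\]
The part $\{D_i(\theta)-D_i\}u_i$ has conditional mean zero. By \eqref{eq:line} and \eqref{eq:D}, the rest of the right side is bounded by $C\{|h|+J_i(|h|)\}\{|m_i-m|+|h|Z_i\}$. Multiply by $k_i$, take expectations, and use \eqref{eq:J}--\eqref{eq:F} to obtain
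\begin{equation}\label{eq:mean}
|\Psi(\theta)-\Psi(\theta_m)+Qh|\le C(b|h|+|h|^{3/2}).
\end{equation}

\emph{Step 3: the rate.} As in \eqref{eq:line}, $S_n(\theta)-S_n(\theta_m)=-2\int_0^1h'\Psi_n(\theta_m+\tau h)\,d\tau$, and likewise for $S$ and $\Psi$. By \eqref{eq:mean} and Lemma \ref{lem:bias}, there is a fixed $\eta>0$ such that
\begin{equation}\label{eq:growth}
S(\theta)-S(\theta_m)\ge c|h|^2-Cb^2|h|
\end{equation}
for $|h|\le\eta$. Moreover, $S(\theta)=\int K(v)w(m+bv)L(\theta,m+bv)\,dv\to L(\theta,m)$ uniformly on $\Theta\times\M_0$, since $f_mL$ is bounded and continuous. By Theorem \ref{thm:id} and compactness, $L(\theta,m)-L(\theta_m,m)\ge c$ when $|h|\ge\eta$. So \eqref{eq:growth} holds on all of $\Theta$, with a smaller $c$.

Let $\hat h=\hat\theta-\theta_m$, where $\hat\theta=\hat\theta(m)$. Since $S_n(\hat\theta)\le S_n(\theta_m)$ and $|\nu|\le CT$,
\[
c|\hat h|^2-Cb^2|\hat h|\le(S-S_n)(\hat\theta)-(S-S_n)(\theta_m)\le CT|\hat h|.
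\]
Thus $|\hat h|\le C(b^2+T)$, and $\|\hat h\|_2\le C\rho$.

\emph{Step 4: the expansion.} Adding \eqref{eq:noise} and \eqref{eq:mean} gives
\begin{equation}\label{eq:lin}
|\Psi_n(\theta)-\Psi_n(\theta_m)+Qh|\le C\{(\rho+|h|)T_*+b|h|+|h|^{3/2}\}.
\end{equation}
Suppose $\hat\theta$ is interior to $\Theta$. There the gradient of $S_n$ in $\beta$ is zero, the left derivative in $\gamma$ is nonpositive, and the right derivative is nonnegative. Hence zero is a convex combination of the one-sided limits $\Psi_n(\hat\beta,\hat\gamma-)$ and $\Psi_n(\hat\beta,\hat\gamma+)$. The right side of \eqref{eq:lin} is continuous in $h$, so both limits obey that bound, and so does their combination:
\[
|Q\hat h-\Psi_n(\theta_m)|\le C\{(\rho+|\hat h|)T_*+b|\hat h|+|\hat h|^{3/2}\}.
\]
If $\hat\theta$ is on the boundary, then $|\hat h|\ge c$, and the left side is at most $C|\hat h|(|\hat h|+b^2+T)$. By the Cauchy--Schwarz inequality and $b\le\rho^{1/2}$, both bounds have mean $O(\rho^{3/2})$.
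\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Choose $\M_0$ containing $m$. By Theorem \ref{thm:exp},
\[
Q(\hat\theta-\theta_m)=\frac1n\sum_{i=1}^nk_iD_ia_i+\frac1n\sum_{i=1}^nk_iD_iu_i+o_p(b^2)+o_p((nb)^{-1/2}).
\]
The first average has mean $b^2B(m)+o(b^2)$ by Lemma \ref{lem:bias}, and variance $O(b/n)=o(1/(nb))$ by \eqref{eq:k}. The second is centered. After multiplication by $\sqrt{nb}$, its variance is $b\,\E[k_i^2u_i^2D_iD_i']$, which tends to $V(m)$ by Assumption \ref{ass:a}.6 and dominated convergence. Its Lindeberg sum at level $\epsilon$ is at most
\[
C\sup_t\E_t\big[u_i^2Z_i^2\,1[|u_i|Z_i>c\epsilon\sqrt{nb}]\big]\to0.
\]
The Lindeberg--Feller theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rootn}]
For $m_i\in\M_0$, let $\Delta_i=\hat\gamma_{-i}(m_i)-\gamma_0(m_i)$ and
\[
\ell_{ij}=\iota'Q(m_i)^{-1}k_j(m_i)D_j(\theta_0(m_i))e_j(\theta_0(m_i)).
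\]
Given $W_i$, the point $m_i$ is fixed and the other observations are still i.i.d. Theorem \ref{thm:exp} therefore gives
\begin{equation}\label{eq:loo}
\E[\Delta_i^2|W_i]\le C\rho^2,\qquad
\E\Big[\Big|\Delta_i-\frac1{n-1}\sum_{j\ne i}\ell_{ij}\Big|\,\Big|\,W_i\Big]\le C\rho^{3/2}.
\end{equation}
The bandwidth conditions imply that $\rho^{3/2}$ and $b^2$ are $o(n^{-1/2})$.

Since $|\hat z_i-z_i|\le|\Delta_i|$, we have $n^{-1}\sum_i1_i\hat z_i\hat z_i'\to A$ in probability, and $A$ is positive definite by Assumption \ref{ass:id}.2. It remains to expand $n^{-1}\sum_i1_i\hat z_i(\pi_i-\beta_0'\hat z_i)$.

Let $\dot z_i=-(1[g_i<\gamma_0(m_i)],\,1[g_i\ge\gamma_0(m_i)],\,0')'$ and $H_i=u_i\dot z_i-z_id_i(\theta_0(m_i))$. Then $\hat z_i-z_i=\dot z_i\Delta_i$ unless $|g_i-\gamma_0(m_i)|\le|\Delta_i|$. It follows that
\[
\big|\hat z_i(\pi_i-\beta_0'\hat z_i)-z_iu_i-H_i\Delta_i\big|
\le C\Delta_i^2+C|\Delta_i|(Z_i+|u_i|)\,1[|g_i-\gamma_0(m_i)|\le|\Delta_i|].
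\]
Given $m_i$ and the other observations, $\Delta_i$ is a bounded constant. So by \eqref{eq:J} the right side has conditional mean at most $C|\Delta_i|^{3/2}$. Together with \eqref{eq:loo}, this yields
\begin{equation}\label{eq:U}
\frac1n\sum_i1_i\hat z_i(\pi_i-\beta_0'\hat z_i)=\frac1n\sum_i1_iz_iu_i+\frac1{n(n-1)}\sum_{i\ne j}\omega_{ij}+o_p(n^{-1/2}),
\end{equation}
where $\omega_{ij}=1_iH_i\ell_{ij}$.

Let $\chi_j=\E[\omega_{ij}|W_j]$, and write $\omega_{ij}=\E[\omega_{ij}|W_i]+(\chi_j-\E\chi_j)+\tilde\omega_{ij}$. By Lemma \ref{lem:bias}, the first term is bounded by $Cb^2|H_i|$. The last has mean zero given either $W_i$ or $W_j$, so terms with different pairs $\{i,j\}$ are uncorrelated. As $\E|\omega_{ij}|^2\le C/b$, their average has second moment $O(1/(n^2b))$. Both terms thus contribute $o_p(n^{-1/2})$ to \eqref{eq:U}.

For the middle term, $\E_m[H_i]\iota'Q(m)^{-1}=-G(m)$, and the density of $m_i$ cancels the divisor in $k_j(m_i)$. Hence
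\[
\chi_j=-\int_{\M_0}\frac1bK\Big(\frac{m_j-m}b\Big)G(m)D_j(\theta_0(m))e_j(\theta_0(m))\,dm.
\]
The function $G$ is continuous, being built from blocks of $Q(m)$ and its inverse. Almost surely, $g_j\ne\gamma_0(m_j)$ and $m_j$ is not an endpoint of $\M_0$, and then $\chi_j\to-1_j\delta_ju_j$. Since $|\chi_j|\le CZ_j(1+|u_j|)$, the convergence also holds in $L^2$. The i.i.d.\ variables $\chi_j-\E\chi_j+1_j\delta_ju_j$ therefore have mean zero and vanishing variance, so their average is $o_p(n^{-1/2})$. The right side of \eqref{eq:U} is thus $n^{-1}\sum_j\psi_j+o_p(n^{-1/2})$, as required.
\end{proof}

\end{document}
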